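# An FKG inequality for multilinear 0–1 polynomials with arbitrary sign patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study what the signs of the monomials of a multilinear 0–1 polynomial $f$ imply about the distribution that gives each binary point a probability proportional to $\exp f$. Consider any signed hypergraph and two sets $A$ and $B$ of variables. We show that all nondecreasing functions of $A$ and of $B$ are nonnegatively correlated, for all coefficients with the prescribed signs, exactly when every chordless path from $A$ to $B$ is positive. For disjoint sets, negative paths characterize nonpositive correlation in the same way. We then turn to the sign patterns for which the standard linearization is exact. We characterize them by a Bethe lower bound on the partition function, and by an inequality for double covers. As a consequence, Schrijver's bound on the number of perfect matchings extends from bipartite graphs to balanced hypergraphs.

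**Keywords—** multilinear 0–1 optimization, signed hypergraph, FKG inequality, standard linearization, balanced matrix

## 1 Introduction

We consider multilinear polynomials in 0–1 variables,

$$f(x)=\sum_{i\in V}c_ix_i+\sum_{e\in E}a_e\prod_{j\in e}x_j, \tag{1}$$

where $V=\{1,\dots,n\}$ and $E$ is a family of subsets of $V$ of size at least two. Additive constants play no role and will be ignored. The signs of the coefficients $a_e$ turn $H=(V,E)$ into a signed hypergraph. Buchheim, Crama and Rodríguez-Heck [4], building on [6, 7], determined when these signs guarantee that the standard linearization solves the problem of maximizing $f$. This happens exactly when no *special*, that is, chordless, cycle has an odd number of negative edges.

Their theorem concerns optimal points. In this paper we ask what the signs determine about all binary points, weighted by the *Gibbs distribution* proportional to $\exp f$. Optimization is the limiting case in which $f$ is multiplied by a large constant.

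When all $a_e$ are positive, the FKG inequality [10] states that any two nondecreasing functions are nonnegatively correlated. This extends to polynomials that become supermodular after some variables are complemented. For other sign patterns, two variables may be linked by paths of both signs, and one would expect their correlation to depend on the magnitudes of the coefficients.

Our main result is that only chordless paths matter. For an arbitrary signed hypergraph, the signs force a correlation inequality between two sets of variables if and only if all special paths between them have the corresponding sign. A path of the opposite sign that has a chord never prevails, however large its coefficients are. The proof reduces the inequality, by iterated folding [3, 11], to functions with only two maximizers. For such functions, the relative value of any two variables at a maximizer is the sign of a special path joining them.

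We use this inequality to strengthen the characterization in [4]. When there is no negative special cycle, every feasible point of the standard linearization gives a lower bound on $\sum_x\exp f(x)$, and every optimal point gives a lower bound on the number of maximizers of $f$. Ruozzi's Bethe bound for log-supermodular models [17] and the permanent inequality of Schrijver and Gurvits [13, 18] both follow from the same argument.

## 2 Definitions and statement of the main results

Let $H=(V,E)$ be a hypergraph whose edges have size at least two. We write $x_A$ for the restriction of a vector $x$ to a set $A$ of coordinates.

**Definition 1.** *A* signed hypergraph *$H(s)$ consists of $H$ and a* sign pattern *$s\in\{-1,1\}^E$. The polynomial (1) has sign pattern $s$ if $s_ea_e>0$ for all $e\in E$.*

**Definition 2.** *A* special path *is a sequence $(i_0,e_1,i_1,\dots,e_p,i_p)$, $p\ge1$, of distinct vertices and distinct edges such that*

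$$e_k\cap\{i_0,\dots,i_p\}=\{i_{k-1},i_k\}\qquad\text{for }k=1,\dots,p.$$

*A* special cycle *is defined in the same way, except that $p\geq 2$ and $i_p=i_0$. The* sign *of either is $s_{e_1}\cdots s_{e_p}$.*

Our sufficient conditions apply to a larger class of functions. A *positive clique* is a set of at least two vertices all of whose two-element subsets are positive edges.

**Definition 3.** *A function is* admissible *for $H(s)$ if it is the sum of an affine function and finitely many* terms*. Each term is either a monomial $a\prod_{j\in e}x_j$ with $e\in E$ and $s_ea\ge0$, or a supermodular function of the variables in a positive clique.*

**Definition 4.** *The* partition function *of $w:\{0,1\}^U\to\mathbb R$ is $Z(w)=\sum_z\exp w(z)$, and its* Gibbs distribution *is $\mu_w=\exp(w)/Z(w)$. Expectation and covariance under $\mu_w$ are denoted by $\mathbb E_w$ and $\operatorname{Cov}_w$.*

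The following is our main result. It is proved in Section 3.

**Theorem 1.** *Let $H(s)$ be a signed hypergraph, let $A,B\subseteq V$, and let $\varepsilon\in\{-1,1\}$. If $\varepsilon=-1$, assume that $A\cap B=\emptyset$. The following statements are equivalent, where $f$ ranges over all polynomials with sign pattern $s$:*

(a) *For all $f$, and all nondecreasing functions $g$ of $x_A$ and $h$ of $x_B$, we have $\varepsilon\operatorname{Cov}_f(g,h)\ge0$.*

(b) *For all $f$ and all distinct $u\in A$, $v\in B$, we have $\varepsilon\operatorname{Cov}_f(x_u,x_v)\ge0$.*

(c) *For all $f$ and all distinct $u\in A$, $v\in B$, the values $m_{ij}=\max\{f(x):x_u=i,\ x_v=j\}$ satisfy $\varepsilon(m_{00}+m_{11}-m_{01}-m_{10})\ge0$.*

(d) *Every special path from a vertex of $A$ to a vertex of $B$ has sign $\varepsilon$.*

*Moreover, (d) implies the inequality in (a) for every admissible $f$.*

**Remark 1.** *For a complete graph with positive edges and $A=B=V$, the last assertion is the FKG inequality on the cube. For an example of a different kind, let $f=ax_1x_2x_3-bx_2x_3$ with $a>b>0$. No complementation of variables makes $f$ supermodular, and there is a negative path from 1 to 3 through 2. That path is not special, so $x_1$ and $x_3$ are nonnegatively correlated, whatever linear terms are added.*

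**Corollary 1.** *Let $C\subseteq V$, and suppose that every special path with both ends in $C$ and no other vertex in $C$ has sign $\varepsilon$. Then, for every admissible $f$, the following functions of $x_C$ are supermodular:*

$$\varepsilon\log\sum_{x_{V\setminus C}}\exp f(x)\qquad\text{and}\qquad\varepsilon\max_{x_{V\setminus C}}f(x).$$

**Remark 2.** *Let $\varepsilon=1$ in Corollary 1 and let $f$ be a rational polynomial with sign pattern $s$. By [12], $f$ can be maximized in polynomial time whenever this is possible after fixing $x_C$. By [9], this is the case if the sets $e\setminus C$ form a $\beta$-acyclic hypergraph. The set $C$ may be arbitrarily large, and $H(s)$ may have negative special cycles.*

We now turn to the standard linearization. Its objective function is $L_f(x,y)=\sum_ic_ix_i+\sum_ea_ey_e$. Its polytope $P_H\subseteq[0,1]^V\times[0,1]^E$ is defined by

$$y_e\le x_j\quad(j\in e\in E),\qquad y_e\ge\sum_{j\in e}x_j-|e|+1\quad(e\in E). \tag{2}$$

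We denote Shannon entropy by $\operatorname{Ent}$ and put $\eta(t)=-t\log t-(1-t)\log(1-t)$. For a single edge, (2) and the bounds define an integer polytope. Hence, for $(x,y)\in P_H$, some distribution on $\{0,1\}^e$ has mean $x_e$ and gives probability $y_e$ to the all-ones vector $\mathbf 1$. Let $S_e(x,y)$ be the largest entropy of such a distribution.

**Definition 5.** *The* Bethe entropy *of $(x,y)\in P_H$ is*

$$S_H(x,y)=\sum_{i\in V}\eta(x_i)+\sum_{e\in E}\Big(S_e(x,y)-\sum_{j\in e}\eta(x_j)\Big).$$

The maximum of $L_f+S_H$ over $P_H$ is the Bethe approximation of $\log Z(f)$, which underlies belief propagation [22].

**Definition 6.** *A* double cover *of $f$ is a polynomial in variables $x_{i,0},x_{i,1}$ ($i\in V$) of the form*

$$f'=\sum_{b\in\{0,1\}}\Big(\sum_{i\in V}c_ix_{i,b}+\sum_{e\in E}a_e\prod_{j\in e}x_{j,\,b\oplus\tau_{ej}}\Big),$$

*where the $\tau_{ej}\in\{0,1\}$ are arbitrary and $\oplus$ is addition modulo two.*

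The next two results are proved in Section 4.

**Theorem 2.** *For a signed hypergraph $H(s)$, the following statements are equivalent, where $f$ ranges over all polynomials with sign pattern $s$:*

(a) *$H(s)$ has no negative special cycle.*

(b) *For all $f$ and every double cover $f'$ of $f$, we have $Z(f')\le Z(f)^2$.*

(c) *For all $f$ and all $(x,y)\in P_H$, we have $\log Z(f)\ge L_f(x,y)+S_H(x,y)$.*

(d) *For all $f$ and every maximizer $(x,y)$ of $L_f$ over $P_H$, at least $\exp S_H(x,y)$ binary points $z$ satisfy $f(z)=L_f(x,y)$.*

An unsigned hypergraph, possibly with repeated edges, is *balanced* if it has no special cycle of odd length [2].

**Corollary 2.** *Let $G$ be a balanced hypergraph with edge weights $\omega_K>0$, and let $(p_K)$ be a fractional perfect matching of $G$. Then, with $0^0=1$,*

$$\sum_{\mathcal M\text{ perfect matching}}\ \prod_{K\in\mathcal M}\omega_K\ \ge\ \prod_K\omega_K^{p_K}\,p_K^{-p_K}(1-p_K)^{(|K|-1)(1-p_K)}.$$

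*In particular, an $r$-uniform $d$-regular balanced hypergraph on $N$ vertices, with $d\ge1$, has at least*

$$\Big(d\,(1-1/d)^{(r-1)(d-1)}\Big)^{N/r}\ \ge\ \big(d\exp(1-r)\big)^{N/r}$$

*perfect matchings.*

Exactness of the standard linearization, as established in [4, 7], gives one binary point in statement (d) of Theorem 2. For bipartite graphs, Corollary 2 is due to Schrijver [18] and Gurvits [13]; see also [20].

Ruozzi [17] proved the Bethe lower bound for sums of supermodular terms, and Proposition 6 below contains this bound. Straszak and Vishnoi [19] proved it for bipartite systems of real stable factors in which each variable occurs twice. Their class neither contains ours nor is contained in it. Estimates of a different form for the number of integer points in totally unimodular polytopes were recently obtained by Leake and Mohammadi Yekta [15].

The inequality in Theorem 2(b) was known for supermodular terms [17] and for bipartite matchings [8, 16]. In [17] it holds for covers of every degree, whereas we prove it only for degree two. The classes in [8, 16, 17] are closed under covers, and those papers use covers to derive the Bethe bound. Our class is not closed under covers, because a cover can remove the chords of a negative cycle. We derive the Bethe bound from Corollary 1 instead.

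## 3 Proof of the main theorem

We prove Theorem 1 through one lemma and four propositions. For $z\in\{0,1\}^D$, let $\bar z=\mathbf 1-z$ and $\sigma_i=2z_i-1$. Let $z^R$ be obtained from $z$ by complementing the coordinates in $R$. Put $\chi_S(z)=1$ if $z$ is constant on $S$, including when $S=\emptyset$, and $\chi_S(z)=0$ otherwise.

For $D\subseteq V$, we say that $z$ *satisfies* a positive edge $e$ if $\chi_{e\cap D}(z)=1$, and a negative edge $e$ if $\chi_{e\cap D}(z)=0$. A special path is *$z$-consistent* if its vertices lie in $D$, its edges are satisfied by $z$, and $s_{e_k}=\sigma_{i_{k-1}}\sigma_{i_k}$ for all $k$. The sign of such a path from $u$ to $v$ is $\sigma_u\sigma_v$.

The first lemma adapts the recoloring procedure of Cameron and Edmonds [5].

**Lemma 1.** *Let $z\in\{0,1\}^D$ and $u\in D$. There is a set $R$ with $u\in R\subseteq D$ such that $z^R$ satisfies every edge satisfied by $z$, and every $v\in R\setminus\{u\}$ is joined to $u$ by a $z$-consistent special path.*

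*Proof.* Start with $R=\{u\}$. Suppose that some edge $e$ is satisfied by $z$ but not by $z^R$. Then $e$ meets both $R$ and $D\setminus R$, and

$$\sigma_p\sigma_q=s_e\qquad\text{for all }p\in e\cap R,\ q\in e\cap(D\setminus R). \tag{3}$$

Indeed, $z$ is constant on $e\cap D$ if $e$ is positive, and $z^R$ is constant there if $e$ is negative. Add a vertex $q\in e\cap(D\setminus R)$ to $R$. Put $e(q)=e$, and let the *parent* of $q$ be the vertex of $e$ that entered $R$ first. Repeat until no such edge remains.

Given $v\in R\setminus\{u\}$, let $u=q_0,q_1,\dots,q_m=v$ be the sequence in which $q_k$ is the parent of $q_{k+1}$. The edge $e(q_{k+1})$ contains $q_k$ and no $q_l$ with $l<k$. By (3), if it contains $q_l$ with $l>k$, then its sign is $\sigma_{q_k}\sigma_{q_l}$.

Now start at $q_0$. On reaching $q_k$ with $k<m$, move along $e(q_{k+1})$ to the vertex $q_l$ of that edge with the largest index. Each edge used contains exactly two of the vertices visited. The result is a $z$-consistent special path from $u$ to $v$. □

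Let $w:\{0,1\}^U\to\mathbb R$, $D\subseteq U$ and $\xi\in\{0,1\}^{U\setminus D}$. As in [3], the corresponding *fold* of $w$ is the function

$$w_{D,\xi}(z)=w(z,\xi)+w(\bar z,\xi),\qquad z\in\{0,1\}^D.$$

An *iterated fold* is obtained by folding one or more times. It is *symmetric*, meaning that it takes the same value at $z$ and $\bar z$.

Gandolfi [11] derived the FKG inequality by iterating folds and passing to a limit. The next proposition is a variant of his method, in which only folds with exactly two maximizers have to be examined.

**Proposition 1.** *Let $w:\{0,1\}^U\to\mathbb R$ and $A,B\subseteq U$. Suppose that, whenever an iterated fold of $w$ on $\{0,1\}^D$ has exactly two maximizers $z$ and $\bar z$, we have $\sigma_u\sigma_v=\varepsilon$ for all $u\in A\cap D$ and $v\in B\cap D$. Then $\varepsilon\operatorname{Cov}_w(g,h)\ge0$ for all nondecreasing functions $g$ of $z_A$ and $h$ of $z_B$.*

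*Proof.* Put $g^{D,\xi}(z)=g(z,\xi)-g(\bar z,\xi)$, and define $h^{D,\xi}$ likewise. These functions are nondecreasing and *odd*, that is, they change sign when $z$ is replaced by $\bar z$. They depend only on $z_{A\cap D}$ and $z_{B\cap D}$, respectively.

Consider the sum of $\exp(w(z)+w(z'))\,(g(z)-g(z'))(h(z)-h(z'))$ over all ordered pairs $(z,z')$. Grouping the pairs by the set $D$ on which they differ, and by their common values $\xi$ elsewhere, gives

$$2Z(w)^2\operatorname{Cov}_w(g,h)=\sum_{D\neq\emptyset,\ \xi}Z(w_{D,\xi})\ \mathbb E_{w_{D,\xi}}\big[g^{D,\xi}h^{D,\xi}\big]. \tag{4}$$

It therefore suffices to prove that $\varepsilon\,\mathbb E_{w_0}[gh]\ge0$ for every iterated fold $w_0$ on a cube $\{0,1\}^D$ with $D\ne\emptyset$, and for all odd nondecreasing functions $g$ of $z_{A\cap D}$ and $h$ of $z_{B\cap D}$. Take a counterexample with $|D|$ minimum.

Folding $w_0$ on all of $D$ gives $2w_0$, so each $w_k=2^kw_0$ is an iterated fold. Let $\delta_k=\varepsilon\,\mathbb E_{w_k}[gh]$. By symmetry, $g$ and $h$ have mean zero, so $\delta_k=\varepsilon\operatorname{Cov}_{w_k}(g,h)$.

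Apply (4) to $w_k$ and multiply by $\varepsilon$. The terms for proper subsets of $D$ are nonnegative by minimality. The term for $D$ itself is $4Z(w_{k+1})\delta_{k+1}$. Hence

$$\delta_k\ge\rho_k\,\delta_{k+1},\qquad\text{where }\ \rho_k=\frac{2Z(w_{k+1})}{Z(w_k)^2}=2\sum_z\mu_{w_k}(z)^2. \tag{5}$$

Symmetry gives $\mu_{w_k}(z)\le1/2$, so $0<\rho_k\le1$. Since $\delta_0<0$, it follows that $\delta_{k+1}\le\delta_k<0$ for all $k$.

The distributions $\mu_{w_k}$ converge to the uniform distribution on the $m\ge2$ maximizers of $w_0$. Thus $\rho_k\to2/m$ and $\delta_k\to\delta$ for some $\delta<0$. By (5), $\delta\ge(2/m)\delta$, which forces $m=2$. If $z$ and $\bar z$ are the maximizers, then $\varepsilon g(z)h(z)=\delta<0$.

In particular, $A\cap D$ and $B\cap D$ are nonempty. By hypothesis, $\sigma$ takes a constant value $\alpha$ on the first set and $\varepsilon\alpha$ on the second. An odd nondecreasing function is nonnegative at $\mathbf 1$ and nonpositive at $\mathbf 0$. Therefore $\alpha g(z)\ge0$ and $\varepsilon\alpha h(z)\ge0$, a contradiction. □

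We next describe the folds with two maximizers.

**Proposition 2.** *Let $f$ be admissible, and suppose that an iterated fold $w$ of $f$ on $\{0,1\}^D$ has exactly two maximizers $z$ and $\bar z$. Then any two distinct vertices $u,v\in D$ are joined by a special path of sign $\sigma_u\sigma_v$ whose vertices lie in $D$.*

*Proof.* Folding is linear, so we can fold each part of $f$ separately.

- An affine function folds to a constant.
- A fold on $D$ of either $\prod_{j\in S}z_j$ or $\chi_S$ is a nonnegative multiple of $\chi_{S\cap D}$. Hence a monomial term on $e$ contributes $\gamma\chi_{e\cap D}$ to $w$, with $s_e\gamma\ge0$.
- A term on a positive clique $C$ contributes a symmetric supermodular function $\psi$ of $z_{C\cap D}$. Constant vectors maximize $\psi$, because $2\psi(z')=\psi(z')+\psi(\bar z')\le\psi(\mathbf 0)+\psi(\mathbf 1)$ for every $z'$.

Let $R$ be given by Lemma 1 for $z$ and $u$. Every edge satisfied by $z$ is satisfied by $z^R$, so no monomial term contributes less at $z^R$ than at $z$.

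In a positive clique $C$, any two vertices of $C\cap D$ on which $z$ agrees form a satisfied edge, so $z^R$ agrees on them too. On $C\cap D$, the vector $z^R$ is therefore equal to $z$, equal to $\bar z$, or constant. Hence $\psi$ does not decrease either.

Thus $z^R$ is a maximizer different from $z$, and so $R=D$. Lemma 1 now provides the path. □

We can now prove that (d) implies (a). We do so in a form that allows some variables to be fixed.

**Proposition 3.** *Let $A,B\subseteq U\subseteq V$, with $A\cap B=\emptyset$ if $\varepsilon=-1$. Suppose that every special path from $A$ to $B$ whose vertices lie in $U$ has sign $\varepsilon$. Let $w$ be obtained from an admissible function $f$ by fixing the variables outside $U$. Then $\varepsilon\operatorname{Cov}_w(g,h)\ge0$ for all nondecreasing functions $g$ of $z_A$ and $h$ of $z_B$.*

*Proof.* Every iterated fold of $w$ is an iterated fold of $f$. Proposition 2 therefore verifies the hypothesis of Proposition 1 for $u\ne v$. If $u=v$, then $\sigma_u\sigma_v=1=\varepsilon$. □

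Clearly, (a) implies (b). Let $Z_{ij}$ be the part of the sum $Z(f)$ in which $x_u=i$ and $x_v=j$. Then

$$Z(f)^2\operatorname{Cov}_f(x_u,x_v)=Z_{00}Z_{11}-Z_{01}Z_{10}. \tag{6}$$

Applying this to $tf$ and letting $t\to\infty$ shows that (b) implies (c).

For the last implication we reduce to the quadratic case, as is done for cycles in [4]. Given a special path or cycle $Q=(i_0,e_1,\dots,e_p,i_p)$ with vertex set $V_Q$, define

$$f_Q(x)=M\sum_{j\notin V_Q}(x_j-1)+\sum_{k=1}^ps_{e_k}\Big(4\prod_{j\in e_k}x_j-2x_{i_{k-1}}-2x_{i_k}+1\Big). \tag{7}$$

For large $M$, it is optimal to set all variables outside $V_Q$ to one, whatever the values on $V_Q$. Since $Q$ is special, $f_Q$ then equals $\sum_ks_{e_k}(2x_{i_{k-1}}-1)(2x_{i_k}-1)$. Adding a small positive multiple of $\sum_es_e\prod_{j\in e}x_j$ to $f_Q$ gives a polynomial with sign pattern $s$, which we call a *perturbation* of $f_Q$.

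**Proposition 4.** *If a special path $Q$ from $u\in A$ to $v\in B$ has sign $-\varepsilon$, then statement (c) of Theorem 1 fails.*

*Proof.* For $f_Q$, we have $m_{ij}=p$ if $(2i-1)(2j-1)=-\varepsilon$, and $m_{ij}=p-2$ otherwise. Hence $\varepsilon(m_{00}+m_{11}-m_{01}-m_{10})=-4$. This quantity remains negative for a small perturbation of $f_Q$. □

This completes the proof of Theorem 1.

*Proof of Corollary 1.* Take distinct $u,v\in C$ and fix the variables in $C\setminus\{u,v\}$. Apply Proposition 3 with $U=(V\setminus C)\cup\{u,v\}$, $A=\{u\}$ and $B=\{v\}$. By (6), the second difference of the first function in the directions $u$ and $v$ is nonnegative. This proves its supermodularity. For the second function, replace $f$ by $tf$, divide by $t$, and let $t\to\infty$. □

## 4 Proof of the counting results

Throughout this section, until the final step in the proof of Theorem 2, we assume that $H(s)$ has no negative special cycle. We shall use the following consequence:

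$$\text{a special path with both ends in an edge $e$, and no other vertex in $e$, has sign } s_e. \tag{8}$$

Indeed, either $e$ is the only edge of the path, or $e$ closes the path into a special cycle.

We first show that (a) implies (b) in Theorem 2. The next lemma is a form of the bicoloring theorem for balanced matrices [2, 6].

**Lemma 2.** *For every $D\subseteq V$, some $z\in\{0,1\}^D$ satisfies all edges $e$ with $|e\cap D|\ge2$.*

*Proof.* Suppose that $z$ does not satisfy such an edge $e$. Choose $u\in e\cap D$ and take $R$ from Lemma 1. A $z$-consistent path does not use $e$. By (8), any two vertices $p,q$ of $e$ that are consecutive among the vertices of $e$ on such a path satisfy $\sigma_p\sigma_q=s_e$.

If $e$ is negative, then $z$ is constant on $e\cap D$. Hence $R\cap e=\{u\}$, and $z^R$ satisfies $e$. If $e$ is positive, then $z$ has the value $z_u$ throughout $R\cap e$. Passing to $z^R$ reduces the number of vertices of $e\cap D$ with this value, and we repeat until none is left.

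In both cases $e$ becomes satisfied, and all previously satisfied edges remain so. □

For $\tau$ as in Definition 6, let $\chi^\tau_{e,D}(z)$ be one if $z_j\oplus\tau_{ej}$ is the same for all $j\in e\cap D$, and zero otherwise.

**Proposition 5.** *Let $D\subseteq V$ and let $s_e\gamma_e\ge0$ for all $e$. The functions $w^\tau=\sum_e\gamma_e\chi^\tau_{e,D}$ on $\{0,1\}^D$ satisfy $Z(w^\tau)\le Z(w^0)$. Consequently, statement (b) of Theorem 2 holds.*

*Proof.* We use induction on $|D|$, the case $D=\emptyset$ being trivial. We have

$$Z(w^\tau)^2=\sum_{R\subseteq D}\ \sum_z\exp\big(w^\tau(z)+w^\tau(z^R)\big).$$

Each of $R=\emptyset$ and $R=D$ contributes $Z(2w^\tau)$. For any other $R$,

$$w^\tau(z)+w^\tau(z^R)=\sum_e\kappa_e\gamma_e\,\chi^\tau_{e,R}(z)\,\chi^\tau_{e,D\setminus R}(z),$$

where $\kappa_e=1$ if $e$ meets both $R$ and $D\setminus R$, and $\kappa_e=2$ otherwise. For fixed $z_{D\setminus R}$, the induction hypothesis shows that replacing each $\chi^\tau_{e,R}$ by $\chi^0_{e,R}$ does not decrease the sum over $z_R$. We then do the same on $D\setminus R$, for fixed $z_R$. This gives

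$$Z(w^\tau)^2-2Z(2w^\tau)\le Z(w^0)^2-2Z(2w^0).$$

By Lemma 2, one point maximizes all terms of $w^0$ simultaneously. Each term of $w^\tau$ has the same maximum as the corresponding term of $w^0$, so $m:=\max w^0\ge\max w^\tau$. Put

$$\alpha_k=Z\big(2^k(w^\tau-m)\big),\qquad\beta_k=Z\big(2^k(w^0-m)\big).$$

Then $\alpha_k\le2^{|D|}$, and $\beta_k\ge2$ by symmetry. The inequality above, applied to $2^k\gamma$, reads $\alpha_k^2-\beta_k^2\le2(\alpha_{k+1}-\beta_{k+1})$. If $\alpha_0>\beta_0$, the difference $\alpha_k-\beta_k$ at least doubles at every step, which is impossible. This proves the first assertion.

Now group the binary points of a double cover by the set $D=\{j:x_{j,0}\ne x_{j,1}\}$ and by the common values $\xi$ outside $D$. Put $z_j=x_{j,0}$ for $j\in D$. Within a group, $f'$ equals $w^\tau(z)$ plus a constant that does not depend on $\tau$. Here $\gamma_e=a_e$ if $e$ meets $D$ and $\xi$ equals one on $e\setminus D$, and $\gamma_e=0$ otherwise. Hence $Z(f')$ is largest for $\tau=0$, where it equals $Z(f)^2$. □

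We next show that (a) implies (c). For a prescribed mean vector $x$ and a function $w$ on $\{0,1\}^U$, define

$$\Psi(w)=\max\Big\{\sum_z\mu(z)w(z)+\operatorname{Ent}(\mu)\ :\ \mu\text{ has mean }x_U\Big\}-\sum_{i\in U}\eta(x_i). \tag{9}$$

Then $\Psi(0)=0$, and $\Psi(w+\ell)=\Psi(w)+\ell(x)$ for affine $\ell$. The value $\Psi(w)$ is continuous in $x$ on the closed cube, so in the proofs we may assume $0<x_i<1$ for all $i$. In that case, maximum entropy duality [21, Section 3] gives

$$\Psi(w)=\min_{\lambda\in\mathbb R^U}\big\{\log Z(w+\lambda\cdot z)-\lambda\cdot x_U\big\}-\sum_{i\in U}\eta(x_i), \tag{10}$$

and the unique maximizer in (9) is $\mu_{w+\lambda\cdot z}$ for the minimizing $\lambda$.

For $C\subseteq U$ and $\lambda\in\mathbb R^{U\setminus C}$, let

$$w_\lambda(z_C)=\log\sum_{z_{U\setminus C}}\exp\big(w(z)+\lambda\cdot z_{U\setminus C}\big).$$

Carrying out the minimization in (10) in two stages yields

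$$\Psi(w)=\min_{\lambda\in\mathbb R^{U\setminus C}}\big\{\Psi(w_\lambda)-\lambda\cdot x_{U\setminus C}\big\}-\sum_{i\in U\setminus C}\eta(x_i). \tag{11}$$

We need one inequality for each kind of term. The first is a special case of Ruozzi's theorem. Our proof identifies variables one pair at a time, as in [1, 19].

**Lemma 3.** *If $g$ and $\varphi$ are supermodular on $\{0,1\}^C$, then $\Psi(g+\varphi)\ge\Psi(g)+\Psi(\varphi)$.*

*Proof.* Let $w$ be supermodular, and let $u,u'$ be two of its variables with $x_u=x_{u'}$. Substituting $z_u$ for $z_{u'}$ gives a supermodular function $w'$ of one variable fewer. We claim that $\Psi(w')\ge\Psi(w)$.

Apply (11) to $w$ with the set $\{u,u'\}$, and to $w'$ with the set $\{u\}$. The function $w_\lambda$ is supermodular, by Corollary 1 for a complete positive graph. A distribution with mean $(x_u,x_u)$ gives equal probabilities to $(0,1)$ and $(1,0)$, and has entropy at most $2\eta(x_u)$. Hence

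$$\Psi(w_\lambda)\le(1-x_u)\,w_\lambda(0,0)+x_u\,w_\lambda(1,1)=\Psi(w'_\lambda),$$

which proves the claim.

Now start with $w(z,z')=g(z)+\varphi(z')$ on two copies of $C$, each with prescribed mean $x_C$. Taking the two copies independent shows that $\Psi(w)\ge\Psi(g)+\Psi(\varphi)$. Identifying them one pair at a time gives the result. □

For negative terms, we first deduce a correlation inequality from submodularity.

**Lemma 4.** *If $\nu$ is a strictly positive distribution on $\{0,1\}^k$ and $\log\nu$ is submodular, then $\nu(\mathbf 1)\le\prod_j\nu(z_j=1)$.*

*Proof.* Let $X$ have distribution $\nu$, and let $X^j$ be $X$ with its $j$-th coordinate set to one. The relative entropy of the law of $X^j$ with respect to $\nu(\,\cdot\mid z_j=1)$ is nonnegative, so

$$\log\nu(z_j=1)\ge\mathbb E\log\nu(X^j)+\operatorname{Ent}(X^j).$$

Submodularity gives $\sum_j\log\nu(X^j)\ge(k-1)\log\nu(X)+\log\nu(\mathbf 1)$. Han's inequality [14] states that $\sum_j\operatorname{Ent}(X^j)\ge(k-1)\operatorname{Ent}(X)$. Summing over $j$ and using $\mathbb E\log\nu(X)=-\operatorname{Ent}(X)$ proves the lemma. □

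**Lemma 5.** *If $g$ is submodular on $\{0,1\}^C$ and $\varphi=-b\prod_{j\in C}z_j$ with $b\ge0$, then $\Psi(g+\varphi)\ge\Psi(g)+\Psi(\varphi)$.*

*Proof.* For $t\ge0$, let $\mu$ be the maximizer in (9) for $g-t\prod_jz_j$, and put $y_g(t)=\mu(\mathbf 1)$. Since the maximizer is unique, the convex function $t\mapsto\Psi(g-t\prod_jz_j)$ is differentiable, with derivative $-y_g(t)$. Writing $y_0$ for the case $g=0$, we get

$$\Psi(g+\varphi)-\Psi(g)=-\int_0^by_g(t)\,dt,\qquad\Psi(\varphi)=-\int_0^by_0(t)\,dt.$$

It suffices to show that $y_g(t)\le y_0(t)$.

Fix $t$, and let $y=y_g(t)$ and $\kappa=1+(\exp t-1)y\ge1$. Multiply $\mu(\mathbf 1)$ by $\exp t$, and then divide all probabilities by $\kappa$. The resulting distribution $\nu$ is the Gibbs distribution of $g$ plus a linear function. It satisfies

$$\nu(\mathbf 1)=1-\frac{1-y}{\kappa},\qquad\nu(z_j=1)=1-\frac{1-x_j}{\kappa}.$$

With $q(\theta)=1-\prod_j\big(1-\theta(1-x_j)\big)$, Lemma 4 becomes

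$$y+\kappa\,q(1/\kappa)\le1. \tag{12}$$

Equality holds when $g=0$, because $\nu$ is then a product distribution.

The function $q$ is concave on $[0,1]$ and $q(0)=0$, so $\kappa\,q(1/\kappa)$ is nondecreasing for $\kappa\ge1$. Since $\kappa$ is nondecreasing in $y$, the left-hand side of (12) is strictly increasing in $y$. Hence $y_g(t)\le y_0(t)$. □

**Proposition 6.** *Assume that $H(s)$ has no negative special cycle. Let $f=\ell+\varphi_1+\dots+\varphi_m$ be admissible, where $\ell$ is affine and each term $\varphi_k$ is regarded as a function on its own edge or clique. Then, for every $x\in[0,1]^V$,*

$$\log Z(f)\ge\ell(x)+\sum_{i\in V}\eta(x_i)+\sum_{k=1}^m\Psi(\varphi_k).$$

*Proof.* Let $w=\ell+\varphi_1+\dots+\varphi_{k-1}$, and let $C$ be the edge or clique of $\varphi_k$. Put $\varepsilon=-1$ if $\varphi_k$ is a monomial term on a negative edge, and $\varepsilon=1$ otherwise. The hypothesis of Corollary 1 holds by (8). For a clique, we apply (8) to the positive edge formed by the two ends of the path.

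Adding a linear function to $w$ preserves admissibility, so $\varepsilon w_\lambda$ is supermodular for every $\lambda\in\mathbb R^{V\setminus C}$. Moreover, $(w+\varphi_k)_\lambda=w_\lambda+\varphi_k$. By (11) and Lemma 3 or Lemma 5,

$$\Psi(w+\varphi_k)\ge\Psi(w)+\Psi(\varphi_k).$$

Summing over $k$ gives $\Psi(f)\ge\ell(x)+\sum_k\Psi(\varphi_k)$. Finally, taking $\lambda=0$ in (10) gives $\log Z(f)\ge\Psi(f)+\sum_i\eta(x_i)$. □

*Proof of Theorem 2.* Proposition 5 shows that (a) implies (b). For $(x,y)\in P_H$, definition (9) gives

$$\Psi\Big(a_e\prod_{j\in e}z_j\Big)\ge a_ey_e+S_e(x,y)-\sum_{j\in e}\eta(x_j),$$

so Proposition 6 shows that (a) implies (c).

Assume (c), and let $(x,y)$ maximize $L_f$ over $P_H$. Then $f(z)\le L_f(x,y)$ for all binary $z$. Applying (c) to $tf$ gives

$$\sum_z\exp\big(t\,(f(z)-L_f(x,y))\big)\ge\exp S_H(x,y).$$

Letting $t\to\infty$ yields (d).

It remains to show that (b) and (d) fail if there is a negative special cycle $Q$, say of length $p$. The function $f_Q$ in (7) has maximum $p-2$.

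Take the double cover with $\tau_{e_1i_1}=1$ and all other $\tau_{ej}=0$. It turns $Q$ into a positive special cycle of length $2p$, and its maximum is $2p>2(p-2)$. Hence (b) fails for a large multiple of a small perturbation of $f_Q$.

Next, put $x_j=1/2$ on $V_Q$ and $x_j=1$ elsewhere. Put $y_e=1/2$ on the positive edges of $Q$, $y_e=0$ on its negative edges, and $y_e=\prod_{j\in e}x_j$ on all other edges. This point lies in $P_H$, and the linearization of $f_Q$ has value $p$ there. For a small perturbation of $f_Q$, no binary point attains the optimal value of the linear program. Hence (d) fails. □

*Proof of Corollary 2.* Introduce a variable $z_K$ for every edge $K$ of $G$, where $z_K=0$ means that $K$ is chosen. For a vertex $v$ of $G$, let $t_v=\sum_{K\ni v}(1-z_K)$. On binary points,

$$|t_v-1|=2\prod_{K\ni v}z_K+t_v-1.$$

For $M>0$, consider

$$f=\sum_K(1-z_K)\log\omega_K-M\sum_v|t_v-1|.$$

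Its nonlinear monomials are negative, and their special cycles correspond to special cycles of $G$ of the same length. These lengths are even, so Proposition 6 applies. We use one term for each vertex of degree at least two in $G$; the remaining penalties are affine. Affine parts can be moved between $\ell$ and the terms without changing the bound.

Take $x_K=1-p_K$. The distribution that chooses exactly one edge at $v$, namely $K$ with probability $p_K$, has the required mean and incurs no penalty at $v$. Therefore

$$\Psi(-M|t_v-1|)\ge\sum_{K\ni v}\big(-p_K\log p_K-\eta(p_K)\big)=\sum_{K\ni v}(1-p_K)\log(1-p_K).$$

Proposition 6 now gives

$$\log Z(f)\ge\sum_K\Big(p_K\log\omega_K+\eta(p_K)+|K|(1-p_K)\log(1-p_K)\Big).$$

As $M\to\infty$, $Z(f)$ tends to the total weight of the perfect matchings, which proves the first inequality. The second follows by taking $\omega_K=1$ and $p_K=1/d$ on the $Nd/r$ edges, and using $(1-1/d)^{d-1}\ge\exp(-1)$. □

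## References

[1] N. Anari and S. Oveis Gharan. A generalization of permanent inequalities and applications in counting and optimization. arXiv:1702.02937, 2017.

[2] C. Berge. Balanced matrices. *Mathematical Programming*, 2:19–31, 1972.

[3] J. van den Berg and A. Gandolfi. BK-type inequalities and generalized random-cluster representations. arXiv:1203.3665, 2012.

[4] C. Buchheim, Y. Crama, and E. Rodríguez-Heck. Berge-acyclic multilinear 0–1 optimization problems. Manuscript, December 2016.

[5] K. Cameron and J. Edmonds. Existentially polytime theorems. In *Polyhedral Combinatorics*, DIMACS Series 1, pages 83–100. American Mathematical Society, 1990.

[6] M. Conforti and G. Cornuéjols. Balanced 0,±1-matrices, bicoloring and total dual integrality. *Mathematical Programming*, 71(3):249–258, 1995.

[7] Y. Crama. Concave extensions for nonlinear 0–1 maximization problems. *Mathematical Programming*, 61(1):53–60, 1993.

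[8] P. Csikvári. Lower matching conjecture, and a new proof of Schrijver's and Gurvits's theorems. arXiv:1406.0766, 2014.

[9] A. Del Pia and S. Di Gregorio. On the complexity of binary polynomial optimization over acyclic hypergraphs. *Algorithmica*, 85:2189–2213, 2023.

[10] C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre. Correlation inequalities on some partially ordered sets. *Communications in Mathematical Physics*, 22:89–103, 1971.

[11] A. Gandolfi. FKG (and other inequalities) via (generalized) FK representation (and iterated folding). arXiv:1801.00621, 2018.

[12] M. Grötschel, L. Lovász, and A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1(2):169–197, 1981.

[13] L. Gurvits. Unleashing the power of Schrijver's permanental inequality with the help of the Bethe approximation. arXiv:1106.2844, 2011.

[14] T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 36(2):133–156, 1978.

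[15] J. Leake and M. Mohammadi Yekta. Log-concavity and approximate counting for totally unimodular polytopes. arXiv:2609.39917, 2026.

[16] M. Lelarge. Counting matchings in irregular bipartite graphs and random lifts. arXiv:1507.04739, 2015.

[17] N. Ruozzi. The Bethe partition function of log-supermodular graphical models. arXiv:1202.6035, 2012.

[18] A. Schrijver. Counting 1-factors in regular bipartite graphs. *Journal of Combinatorial Theory, Series B*, 72(1):122–135, 1998.

[19] D. Straszak and N. K. Vishnoi. Belief propagation, Bethe approximation and polynomials. arXiv:1708.02581, 2017.

[20] P. O. Vontobel. The Bethe permanent of a non-negative matrix. arXiv:1107.4196, 2011.

[21] M. J. Wainwright and M. I. Jordan. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, 1(1–2):1–305, 2008.

[22] J. S. Yedidia, W. T. Freeman, and Y. Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Transactions on Information Theory*, 51(7):2282–2312, 2005.
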